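# One-Round Linear Meta-Learning Needs $d^{2r}$ Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear meta-learning, many small regression tasks in $\mathbb R^d$ share an $r$-dimensional subspace. Alternating minimization learns it with error proportional to the noise, and the usual method of moments does not. We ask whether a better choice of moments, fixed in advance, could close this gap. We allow each task to compute an arbitrary function of its data, and the learner to see the sum. For constant $r$, low noise and polynomially many tasks, we show that matching alternating minimization takes a sum of $\widetilde\Theta(d^{2r})$ bits. We also determine the optimal error for every size between $d^{r+1}$ and $d^{2r}$, up to logarithms. The lower bound is information-theoretic, and moments built from determinants attain it. With a second round, $\widetilde O(d^2)$ bits suffice.

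## 1 Introduction

Consider $t$ regression tasks whose regressors lie in a common subspace. Each task has $m\ll d$ samples with noise level $\sigma\le1$. The method of moments (MoM) averages one $d\times d$ matrix over the tasks and returns its top eigenvectors [TJJ21]. Its error, of order $\sqrt{d/(mt)}$, does not shrink with the noise.

Thekumparampil, Jain, Netrapalli and Oh [TJNO21] showed that alternating minimization (MLLAM) attains the optimal error $\sigma\sqrt{d/(mt)}$, up to logarithms. An iteration of MLLAM also averages only $O(d^2)$ statistics over the tasks. However, these statistics depend on the current iterate, and logarithmically many rounds are used.

We ask how far the number of rounds can be reduced. For $r=1$, one round is enough. Two samples of a task give the vector $y_1x_2-y_2x_1$, which is orthogonal to the regressor up to noise, so its second moment reveals the subspace. It is natural to hope for a similarly cheap repair of MoM at every rank.

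**Contributions.** We prove that there is no such repair: a one-round method needs about $d^{2r}$ bits to match MLLAM, whatever statistics and decoder it uses. We give a matching construction, and we show that two rounds of MLLAM's size are enough.

| Method | Rounds | Size of the sum | Error divided by $\sqrt{d/(mt)}$ |
|---|---|---|---|
| MoM [TJJ21, NSXY24] | 1 | $O(d^2)$ numbers | $\widetilde O(1)$ |
| MLLAM [TJNO21] | logarithmic | $O(d^2)$ numbers | $\widetilde O(\sigma)$ |
| **Lower bound (Theorem 1)** | 1 | $B$ bits | $\widetilde\Omega(\min\{1,\sigma d^r/\sqrt B\})$ |
| **Theorem 2** | 1 | $B$ bits, $\widetilde\Omega(d^{r+1})\le B\le\widetilde O(d^{2r})$ | $\widetilde O(\min\{1,\sigma d^r/\sqrt B\})$ |
| **Theorem 3** | 2 | $\widetilde O(d^2)$ bits | $O(\sigma)$ |

*Table 1. The rank is constant, $m$ is polylogarithmic in $d$, $t\ge d^{14r}$, and $t$ and $1/\sigma$ are at most polynomial in $d$.*

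**Notations.** The constants $c,C>0$ depend only on $r$ and may change between lines. Tildes hide powers of $\mathsf b=\log(mt/\sigma)$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_p$ for $L^p$ norms.

### 1.1 Related work

**Shared linear representations.** Other iterative methods appear in [CHMS21, DDF26]. One-round spectral estimators were improved in [DFHT22, NSXY24]. They are optimal for well-conditioned tasks when the noise has constant order [NSXY24], and [CCK26] gives sharp rates for general task spectra when $m\gtrsim d$. The lower bounds in this literature allow unrestricted access to the data. To our knowledge, none separates moment methods from iterative ones.

**Learning from sums.** Our model is a finite-precision form of the generalized method of moments, and it is also the model of secure aggregation. The closest lower bound there [CCKS22] counts the bits needed to describe the output, which here gives only about $dr$. Bounds for separately transmitted messages [BHO20] cannot give our result either, because the entire data of a task fit in $\widetilde O(md)$ bits.

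**Techniques.** We bound correlation with low-rank kernels using a witness orthogonal to low-degree polynomials. This idea comes from the pattern matrix method [She11], and [DF19] relates non-adaptive learning to a similar matrix measure. Smoothing a sum by an entropy argument is known for random walks [BDKY15]. Lemma A.1 adapts the van Trees argument [GL95], and the maximal inequality in Lemma A.3 parallels [BHO20]. Plücker coordinates have been used to linearize rank conditions in matrix completion [Tsa23]. Theorem 3 follows the classical one-step principle.

## 2 Problem formulation

We use the model of [TJNO21], with constant incoherence and condition number.

**Assumption 1.** Task $i\in[t]$ holds $z_i=(X_i,y_i)$, where
$$y_i=X_iUv_i+\sigma\xi_i .$$
The entries of $X_i\in\mathbb R^{m\times d}$ and $\xi_i\in\mathbb R^m$ are independent standard Gaussians. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, $d\ge2r$, and $\sigma\in(0,1]$ is known.

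**Assumption 2.** $\|v_i\|\le2$ for all $i$, and $\frac14I\preceq\frac rt\sum_iv_iv_i^\top\preceq4I$.

The error of an orthonormal estimate is $\Delta(\widehat U,U)=\|(I-UU^\top)\widehat U\|_F$. This is a metric on subspaces.

A **one-round $B$-bit moment method** chooses a finite abelian group $\mathbb G$ with $|\mathbb G|\le2^B$, and measurable maps $\phi_i$ into $\mathbb G$. It outputs a function of
$$S=\sum_{i=1}^t\phi_i(z_i).$$
All these choices may be randomized independently of the data, and computation is unrestricted. With several rounds, the maps may depend on earlier sums.

Summing $n$ real statistics to inverse-polynomial precision costs $O(n\mathsf b)$ bits (Appendix B). An iteration of MLLAM is such a sum: each task fits its regressor and contributes its normal equations for $U$.

## 3 Main results

***Lower bound.*** Our main result applies to every one-round method.

**Theorem 1.** *Let $m\ge2$, $d\ge Cm$, $t\ge d$ and $B\ge1$, and put $\Lambda=\min\{d^{2r},t^{1/7}\}$. For every one-round $B$-bit moment method, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/2$,*
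$$\Delta(\widehat U,U)\ \ge\ m^{-C}\sqrt{\frac dt}\;\min\Big\{1,\ \sigma\sqrt{\frac{\Lambda}{B}}\Big\}.$$

**Remark 1.** In the regime of Table 1, no one-round method with $\widetilde O(d^2)$ bits beats MoM by more than logarithmic factors when $\sigma\ge d^{-(r-1)}$. Down to that noise level, the error floor highlighted in [TJNO21] is shared by all methods of this size.

***Upper bounds.*** The next two results hold under Assumptions 1 and 2.

**Theorem 2.** *Let $m\ge r+1$, $t\ge Cd^{4r}$ and $B\ge Cd^{r+1}\mathsf b$. There is a one-round $B$-bit method such that, with probability at least $0.9$,*
$$\Delta(\widehat U,U)\ \le\ C\sqrt{\frac d{mt}}\;\min\Big\{1,\ \sigma+\sigma\sqrt{\frac{d^{2r}\mathsf b}{B}}\Big\}.$$

**Theorem 3.** *Let $m\ge3r+6$ and $t\ge Cd^2\log^4(2/\sigma)$. There is a two-round method using $Cd^2\mathsf b^3$ bits such that $\Delta(\widehat U,U)\le C\sigma\sqrt{d/(mt)}$ with probability at least $0.9$.*

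**Remark 2.** In the regime of Table 1, suppose $\sigma\le d^{-\gamma}$ for any fixed $\gamma>0$. By Theorems 1 and 2, the one-round size needed for error $\widetilde O(\sigma\sqrt{d/(mt)})$ is $\widetilde\Theta(d^{2r})$. In particular, no single polynomial in $d$ suffices for all ranks.

**Remark 3.** Theorem 1 is void at $\sigma=0$. Indeed, the first round of Theorem 3 already reaches error $\sigma$ by transmitting a few tasks in full. The expensive part is to obtain the factors $\sigma$ and $t^{-1/2}$ together.

**Remark 4.** Some dependence of $\Lambda$ on $t$ is necessary, because all the data fit in $\widetilde O(mtd)$ bits. We have not optimized the exponent $1/7$, so our bounds match only for $t\ge d^{14r}$.

## 4 Moment methods

Both methods cut each task into the same number of disjoint *packets* of samples. Both use the MoM estimate $U_0$: the top $r$ eigenvectors of the packet average $\widehat\Theta$ of $\frac12y_1y_2(x_1x_2^\top+x_2x_1^\top)$. With $N$ packets, its error is at most $\delta_0=C\sqrt{d/N}$ (Lemma B.1).

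### 4.1 Determinantal moments

For $W$ with columns $w_1,\dots,w_r$, let $[W]=w_1\wedge\dots\wedge w_r\in\mathbb R^D$ be its vector of maximal minors, where $D=\binom dr$. A packet $(X,y)$ of $r+1$ samples defines $\psi\in\mathbb R^D$ by
$$\langle\psi,[W]\rangle=\det[\,y,\ XW\,]\big/\sqrt{(r+1)!}\,.$$
At $W=U$ the unknown regressor cancels from the determinant, which is therefore proportional to $\sigma$.

**Algorithm 1.**
1. Draw $A\in\mathbb R^{L\times D}$ with independent $\mathcal N(0,1/L)$ entries.
2. In one round, compute $\widehat\Theta$ and the packet average $Y$ of $A(\psi\psi^\top-\sigma^2I)$.
3. Return an orthonormal $W$ minimizing $\|Y[W]\|$ subject to $\Delta(W,U_0)\le\delta_0$.

We make no running-time claim for step 3.

### 4.2 A second round

Given an orthonormal $W$ and a packet of $r+2$ samples, let $(X,y)$ be the first $r+1$ of them. Choose a unit vector $\nu$, as a function of $XW$, with $\nu^\top XW=0$. Put
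$$Z_W=\big(X^\top\nu\nu^\top y+WW^\top x_1y_1\big)\,y_{r+2}\,x_{r+2}^\top W .$$
To *refine* $W$ is to average $Z_W$ over fresh packets and orthonormalize the result.

**Algorithm 2.** Split each task's packets into three equal groups. Let $K=\lceil\log_2(2/\sigma)\rceil$ and $n=\lceil CdK\rceil$.
1. In round one, compute $\widehat\Theta$ from the first group. Also, $Kn$ randomly drawn tasks each write a packet of the second group into coordinates of the sum reserved for them.
2. Starting from $U_0$, the learner refines $K$ times, using $n$ of these packets each time.
3. In round two, refine once more using the whole third group.

## 5 Proof sketch for the lower bound

Rotate a column of $U$ towards a random direction $w$. An accurate method must yield a statistic $f$ of a single task that correlates with the score $\xi^\top Xw$. Suppose first that $f$ is a linear combination of $B$ fixed statistics, with coefficients depending on $a=(U,w)$. Then $f(a,z)$ is a kernel of rank $B$. If $a$ and $z$ were independent, its correlation with any kernel of operator norm $\kappa$ would be at most $\sqrt B\kappa$.

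### 5.1 The one-dimensional case

To obtain independence, we simulate part of the noise by perturbing the regressor in a random direction $q$, and we condition on the perturbed regressor. The score can then be replaced by roughly $(Xq)^\top Xw$. This kernel is linear in two hidden unit vectors, so its operator norm is about $1/d$.

### 5.2 The $r$-dimensional case

There are now $r-1$ further hidden directions $u_2,\dots,u_r$ in the subspace. The statistic cannot depend on $v_i$, so it has only $O(\sigma)$ correlation with noise along each $Xu_l$. We may therefore multiply the score by factors close to $I-Xu_l(Xu_l)^\top$. Each factor is a spherical harmonic of degree two in $u_l$, and lowers the operator norm by another factor of $d$. This gives $\kappa\approx d^{-r}$.

For a general decoder, $f$ need not have low rank. However, averaging over the other tasks makes it nearly additive on $\mathbb G$, and counting subset sums in $\mathbb G$ then replaces the rank bound.

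## 6 Conclusion

The logarithmically many rounds of alternating minimization can be cut to two at almost no cost in size. Cutting them to one raises the size from $d^2$ to $d^{2r}$. The optimal error for $B\ll d^{r+1}$ at very low noise remains open, as does the correct dependence of $\Lambda$ on $t$.

# Appendix

Appendix A proves the lower bound and Appendix B the upper bounds. Appendix C lists the standard facts used.

## A Analysis of the lower bound

### A.1 Proof of Theorem 1

We bound the success probability under a prior, so we may fix the method's randomness.

**The prior.** Let $a=(U,w)$ be a uniformly random orthonormal $(r+1)$-frame. Fix a smooth function $\chi$ on $\mathbb R^r$, supported in the ball of radius $1/(5\sqrt r)$, with $\int\chi^2=1$. Draw the $v_i$ independently with densities $p_i=\chi^2(\cdot-e_{j(i)})$, where $j(i)$ cycles through $[r]$. Then $\|v_i\|\in[4/5,6/5]$ and $\mathbb E\|\nabla\log p_i\|^2=4\int\|\nabla\chi\|^2\le C$.

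The matrix with rows $e_{j(i)}$ has singular values in $[\sqrt{t/(2r)},\sqrt{2t/r}]$. The matrix with rows $v_i$ is within $\frac15\sqrt{t/r}$ of it. So Assumption 2 always holds.

Put $s_i=v_{i,1}\,\xi_i^\top X_iw$.

**Lemma A.1.** *Suppose $0<\epsilon\le1/2$ and $\mathbb P(\Delta(\widehat U,U)\le\epsilon)\ge1/2$. Then there are functions $g_a:\mathbb G\to[-1,1]$ with $\sum_i\mathbb E[g_a(S)s_i]\ge c\sigma\sqrt d/\epsilon$.*

For these functions, define
$$G_{i,a}(x)=\mathbb E\Big[g_a\Big(x+\sum_{j\ne i}\phi_j(z_j)\Big)\,\Big|\,a\Big]-\mathbb E[g_a(S)\mid a],\qquad f_i=G_{i,a}(\phi_i(z_i)).$$
Given $a$, the tasks are independent, each $s_i$ has mean zero, and the $f_i$ are mutually orthogonal projections of $g_a(S)$. Hence
$$\mathbb E[g_a(S)s_i]=\mathbb E[f_is_i],\qquad\sum_i\|f_i\|_2^2\le1.\tag{1}$$

For $\ell:\mathbb G\to[0,\infty)$, call a function $G$ *$\ell$-additive* if, for all $b,x,x'\in\mathbb G$,
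$$|G(b+x+x')-G(b+x)-G(b+x')+G(b)|\le\ell(x)\ell(x').$$

**Lemma A.2.** *There are functions $\ell_{i,a}$ and $\rho_i$ such that $G_{i,a}$ is $\ell_{i,a}$-additive and*
$$\ell_{i,a}(\phi_i(z)-\phi_i(z'))\le\rho_i(a,z)+\rho_i(a,z'),\qquad\sum_i\mathbb E\rho_i(a,z_i)^2\le8B.$$

Now suppose $a$ and $z$ are independent given a variable $\omega$. View a function $T(\omega,a,z)$ as a vector $T_z$ in $\mathcal H_\omega=L^2(\mathrm{law}(a\mid\omega))$, and define
$$\kappa(T)^2=\mathbb E\,\big\|\mathbb E[T_z\otimes T_z\mid\omega]\big\| .$$

**Lemma A.3.** *Let $a$ and $z$ be independent given $\omega$, and let $1\le B\le\Lambda$. Suppose $\mathbb E[T\mid\omega,a]=0$, $\|T\|_4\le1$ and $\kappa(T)^2\le1/\Lambda$. Let $f=G_a(\phi(z))$, where $G_a$ is bounded and $\ell_a$-additive on a group of order at most $2^B$. Put $\lambda=\|\ell_a(\phi(z)-\phi(z'))\|_2$, where $z'$ is an independent copy of $z$ given $(\omega,a)$. Then*
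$$|\mathbb E[fT]|\le C\sqrt{B/\Lambda}\,\|f\|_2+C\Lambda^3\lambda^2/B.$$

**Lemma A.4.** *Fix a task and drop its index. On an enlarged probability space, there are a probability measure $\widetilde{\mathbb P}\le2\mathbb P$, a variable $\omega$ and a function $T(\omega,a,z)$ with the following properties. Under $\widetilde{\mathbb P}$, the variables $a$ and $z$ are independent given $\omega$, and*
$$\widetilde{\mathbb E}[T\mid\omega,a]=0,\qquad\|T\|_4\le m^C,\qquad\kappa(T)\le m^Cd^{-r}.$$
*Moreover, for every bounded $f(a,z)$,*
$$|\mathbb E[fs]|\le|\widetilde{\mathbb E}[fT]|+m^C(\sigma+d^{-r})\|f\|_{L^2(\mathbb P)}.$$

The lemmas are proved in Sections A.2–A.5.

**Putting them together.** Suppose first that $B\le\Lambda$. Apply Lemma A.3 to $T/m^C$ under $\widetilde{\mathbb P}$. By Lemma A.2, $\lambda^2\le8\,\mathbb E\rho_i^2$. Since $d^{-r}\le\sqrt{B/\Lambda}$, Lemma A.4 gives
$$|\mathbb E[f_is_i]|\le m^C\Big[\big(\sigma+\sqrt{B/\Lambda}\big)\|f_i\|_2+\Lambda^3\,\mathbb E\rho_i^2/B\Big].$$
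Sum over $i$, using (1), Lemma A.2 and $\Lambda^3\le\sqrt{t/\Lambda}$:
$$\sum_i\mathbb E[f_is_i]\le m^C\sqrt t\,\big(\sigma+\sqrt{B/\Lambda}\big).$$
If $B>\Lambda$, the same bound follows from (1) and Cauchy–Schwarz.

By Lemma A.1, any $\epsilon\le1/2$ achieved with probability at least $1/2$ therefore satisfies
$$\epsilon\ge m^{-C}\sqrt{d/t}\cdot\frac{\sigma}{\sigma+\sqrt{B/\Lambda}}.$$
The right side is at most $1$, so the error exceeds half of it with probability more than $1/2$ under the prior. Averaging over the method's randomness and fixing a worst instance proves the theorem. ∎

### A.2 From estimation to correlation

*Proof of Lemma A.1.* Let $u=Ue_1$ and $\widehat P=\widehat U\widehat U^\top$. Set $g_a(S)=\tanh Q$, where $Q=\sqrt d\,w^\top\widehat Pu/\epsilon$.

Let $a_h$ be the frame obtained by replacing $(u,w)$ with $(u\cos h+w\sin h,\ w\cos h-u\sin h)$. It has the same law as $a$. So the mean of $g_a(S)$ with data drawn from $a_h$ equals the mean of $g_{a_{-h}}(S)$ with data drawn from $a$. Differentiate at $h=0$, using the Gaussian likelihood on the left:
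$$\frac1\sigma\sum_i\mathbb E[g_a(S)s_i]=\frac{\sqrt d}\epsilon\,\mathbb E\big[\tanh'(Q)\,(u^\top\widehat Pu-w^\top\widehat Pw)\big].$$

Given $(U,S)$, the vector $w$ is uniform on the unit sphere of $U^\perp$. Thus $\mathbb E[w^\top\widehat Pw]\le r/(d-r)$. On the event $\Delta\le\epsilon$ we have $u^\top\widehat Pu\ge3/4$ and $\mathbb E[Q^2\mid U,S]\le d/(d-r)\le2$. On that event, $|Q|\le2$ with conditional probability at least $1/2$. The last expectation in the display is therefore at least $\frac3{16}\tanh'(2)-\frac r{d-r}\ge c$. ∎

### A.3 Sums are nearly additive

*Proof of Lemma A.2.* Write $M_i=\phi_i(z_i)$ and $S_J=\sum_{j\in J}M_j$. By conditional independence, the mutual informations satisfy
$$\sum_{i\in J}I(M_i;S_J\mid a)\le I\big((M_i)_{i\in J};S_J\mid a\big)\le B.$$
For a uniformly random $J\subseteq[t]$, the set $J\cup\{i\}$ is independent of the event $i\in J$. Hence $\mathbb E_J\sum_{i\in[t]}I(M_i;S_{J\cup\{i\}}\mid a)\le2B$, and likewise for the complement of $J$. So some partition $[t]=J_1\sqcup J_2$ has
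$$\sum_{k=1,2}\sum_{i\in[t]}I(M_i;S_{J_k\cup\{i\}}\mid a)\le4B.$$

Fix $i$ and $a$. Let $\nu_k$ and $\mu$ be the conditional laws of $S_{J_k\setminus\{i\}}$ and $M_i$. Define
$$\ell_{i,a}(x)=\max_k\|\nu_k*(\delta_x-\delta_0)\|_1,\qquad\rho_i(a,z)=\max_k\|\nu_k*(\delta_{\phi_i(z)}-\mu)\|_1 .$$
Translation invariance and the triangle inequality give the bound on $\ell_{i,a}$. Pinsker's inequality gives $\sum_i\mathbb E\rho_i^2\le8B$.

Finally, the second difference of $G_{i,a}$ is the integral of $g_a(b+\cdot)$ against
$$\big(\nu_1*(\delta_x-\delta_0)\big)*\big(\nu_2*(\delta_{x'}-\delta_0)\big).$$
This signed measure has $L^1$ norm at most $\ell_{i,a}(x)\ell_{i,a}(x')$. ∎

### A.4 Counting subset sums

*Proof of Lemma A.3.* Let $n=\lceil\Lambda^2\rceil$, and let $z^0,\dots,z^n$ be independent copies of $z$ given $(\omega,a)$. For $j\in[n]$, put
$$x_j=\phi(z^j)-\phi(z^0),\quad\ell_j=\ell_a(x_j),\quad F_j=f(a,z^j)-f(a,z^0),\quad T_j=T_{z^j}.$$
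Since $T$ is conditionally centered, $\mathbb E[fT]=\mathbb E[F_jT_j]$ for each $j$.

Let $\mathcal A$ be the event $\sum_j\ell_j\le n\lambda\Lambda/B$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le(B/\Lambda)^2$. By Hölder's inequality,
$$|\mathbb E[F_jT_j1_{\mathcal A^c}]|\le2\|f\|_2\sqrt{B/\Lambda}.\tag{2}$$

Now fix $\omega,z^0,\dots,z^n$ and work in $\mathcal H_\omega$. For uniform signs $\eta\in\{\pm1\}^n$, define
$$\Psi(\eta)=1_{\mathcal A}\,G_a\Big(\phi(z^0)+\sum_{j:\eta_j=1}x_j\Big)\in\mathcal H_\omega .$$
The argument of $G_a$ does not depend on $a$, so $\Psi$ takes at most $2^B$ values in $\mathcal H_\omega$. This is where the restriction to one round enters.

Let $\partial_j\Psi$ be the value at $\eta_j=1$ minus the value at $\eta_j=-1$. Adding the other $x_k$ one at a time and using $\ell_a$-additivity gives
$$|\partial_j\Psi-1_{\mathcal A}F_j|\le\varepsilon_j:=\ell_j\,n\lambda\Lambda/B .$$
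Put $\Psi_0=\Psi-\mathbb E_\eta\Psi$. Since $\mathbb E_\eta\partial_j\Psi=2\,\mathbb E_\eta[\eta_j\Psi_0]$,
$$\Big|\sum_j\langle1_{\mathcal A}F_j,T_j\rangle\Big|\le2\,\mathbb E_\eta\Big|\Big\langle\Psi_0,\sum_j\eta_jT_j\Big\rangle\Big|+\sum_j\|\varepsilon_j\|\|T_j\|.\tag{3}$$

The Poincaré inequality on the cube gives $\mathbb E_\eta\|\Psi_0\|^2\le\sum_j(\|F_j\|+\|\varepsilon_j\|)^2$. For each unit vector $h$, the variable $\langle h,\sum_j\eta_jT_j\rangle$ is sub-Gaussian with variance proxy $\Gamma=\|\sum_jT_j\otimes T_j\|$. Its largest square over the at most $2^B$ directions of $\Psi_0$ thus has mean at most $CB\Gamma$. By Cauchy–Schwarz, the first term on the right of (3) is at most
$$C\sqrt{B\Gamma}\,\Big(\sum_j(\|F_j\|+\|\varepsilon_j\|)^2\Big)^{1/2}.$$

Bounding the fluctuation of $\sum_jT_j\otimes T_j$ in Hilbert–Schmidt norm gives
$$\mathbb E\Gamma\le n\kappa(T)^2+\sqrt n\,\|T\|_4^2\le2n/\Lambda.$$
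Take expectations in (3), apply Cauchy–Schwarz and divide by $n$:
$$|\mathbb E[F_1T_11_{\mathcal A}]|\le C\sqrt{B/\Lambda}\,(\|f\|_2+\|\varepsilon_1\|_2)+\|\varepsilon_1\|_2 .$$
Since $\|\varepsilon_1\|_2\le2\Lambda^3\lambda^2/B$, this and (2) prove the lemma. ∎

### A.5 A kernel of operator norm $d^{-r}$

*Proof of Lemma A.4.*

**Blocks.** Let $k=\lfloor d/(r+1)\rfloor$. Given $a$, and independently of $(v,X,\xi)$, draw uniformly random mutually orthogonal $(k-1)$-dimensional subspaces $E'_0,\dots,E'_r$ of $\mathrm{span}(U,w)^\perp$. Near the support of $p$, Gram–Schmidt gives a smooth orthogonal $r\times r$ matrix $O(v)$ with first column $v/\|v\|$. Put
$$u_0=w,\qquad u_l=UO(v)e_l\quad(1\le l\le r),\qquad E_l=E_l'\oplus\mathbb Ru_l .$$
Then $Uv=\|v\|u_1$. By rotation invariance, given $v$ and $E=(E_0,\dots,E_r)$, the $u_l$ are independent and uniform on the unit spheres of the $E_l$.

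Let $P_l$ be the projector onto $E_l$, and define
$$\Sigma_l=XP_lX^\top/k,\qquad R_l=I-Xu_lu_l^\top X^\top\Sigma_l^{-1},\qquad R=R_2\cdots R_r,$$
with $R=I$ if $r=1$. Since $\mathbb E[u_lu_l^\top\mid v,E]=P_l/k$, each entry of $R_l$ is a mean-zero quadratic form on the sphere of $E_l$. Since $d\ge Cm$, Fact C.2 bounds every moment of $\|\Sigma_l^{-1}\|$ used below by a constant.

**Changing the score.** Telescoping gives $I-R=\sum_{l\ge2}(I-R_l)R_{l+1}\cdots R_r$. With $v_1$ denoting the first coordinate of $v$, it follows that
$$s=s'+\xi^\top XU\beta,\qquad s'=v_1\,\xi^\top RXw,$$
where
$$\beta=v_1\sum_{l\ge2}O(v)e_l\;u_l^\top X^\top\Sigma_l^{-1}R_{l+1}\cdots R_rXw .$$

Fix $a$, $X$ and the $E_l'$. Then $\beta$ is a smooth function of $v$, while $f$ depends only on $y$. The pair $(v,y)$ has density proportional to $p(v)\exp(-\|y-XUv\|^2/2\sigma^2)$. Integration by parts in $v$ gives
$$\mathbb E[f\,\xi^\top XU\beta]=-\sigma\,\mathbb E\big[f\,(\operatorname{div}\beta+\beta^\top\nabla\log p)\big].$$

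The matrix $k\Sigma_l-Xu_lu_l^\top X^\top$ does not depend on $v$. So $\beta$ and its derivatives are polynomials of bounded degree in $XU$, $Xw$ and the $\Sigma_l^{-1}$, with bounded coefficients. Their second moments given $v$ are at most $m^C$. Hence
$$|\mathbb E[f(s-s')]|\le m^C\sigma\|f\|_2.\tag{4}$$

**Splitting the noise.** Let $\mathcal E=\{\Sigma_1\preceq2I\}$ and $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$. The event $\mathcal E$ is independent of $(a,v,E)$, and $\mathbb P(\mathcal E^c)\le2e^{-ck}\le1/2$ by Fact C.1. Hölder's inequality gives
$$|\mathbb E[fs']|\le|\widetilde{\mathbb E}[fs']|+m^Cd^{-r}\|f\|_2.\tag{5}$$

From now on we work under $\widetilde{\mathbb P}$. Given $(a,v,E,X)$, realize the noise as $\xi=X\pi+\zeta$, with independent
$$\pi\sim\mathcal N(0,P_1/(2k)),\qquad\zeta\sim\mathcal N(0,I-\Sigma_1/2).$$
Gaussian conditioning gives $\widetilde{\mathbb E}[2\Sigma_1^{-1}X\pi\mid a,v,E,X,\xi]=\xi$. Therefore
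$$\widetilde{\mathbb E}[fs']=\widetilde{\mathbb E}[fT^\pi],\qquad\text{where }\ T^x:=2v_1(Xx)^\top\Sigma_1^{-1}RXu_0 .\tag{6}$$

Let $\vartheta=Uv+\sigma\pi\in E_1$, so that $y=X\vartheta+\sigma\zeta$. Put $\bar\vartheta=\vartheta/\|\vartheta\|$. Write $\pi=\alpha\bar\vartheta+\alpha'q$, with $\alpha'>0$ and a unit vector $q\perp\bar\vartheta$. Define
$$\omega=(v,E,\vartheta,\alpha,\alpha').$$

Given $(v,E)$, the objects $u_0$, $(u_1,\pi)$, $u_2,\dots,u_r$ and $(X,\zeta)$ are independent. The law of $(u_1,\pi)$ is invariant under the orthogonal group of $E_1$. So, given $\omega$, the vectors $q,u_0,u_2,\dots,u_r$ are independent and uniform on their spheres, that of $q$ being the sphere of $E_1\cap\vartheta^\perp$. They are also independent of $(X,\zeta)$.

Given $\omega$, these vectors determine $a$ and are determined by it, while $(X,\zeta)$ determines $z$. Thus $a$ and $z$ are independent given $\omega$.

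**The operator norm.** Given $(\omega,a)$, the matrix $X$ has density at most $2$ relative to the Gaussian law. So $T^q$ and $T^{\bar\vartheta}$ have conditional fourth moments at most $m^C$. Negating $X$ on $E_0$ preserves its law and negates both kernels, so both are conditionally centered.

For fixed $(\omega,X)$, the function $T^q$ is linear in $q$, linear in $u_0$, and a degree-two harmonic in each of $u_2,\dots,u_r$. By Fact C.4, such functions form an irreducible representation of
$$O(E_0)\times O(E_1\cap\vartheta^\perp)\times O(E_2)\times\dots\times O(E_r).$$
Its dimension is $k(k-1)\big((k+2)(k-1)/2\big)^{r-1}\ge cd^{2r}$.

Multiplying $X$ on the right by an element of this group preserves its conditional law and every $\Sigma_l$, and it rotates the arguments of $T^q$. Hence $\widetilde{\mathbb E}[T^q_z\otimes T^q_z\mid\omega]$ commutes with the group. By Schur's lemma it is a scalar on this space, so its norm is its trace divided by the dimension. This is at most $m^Cd^{-2r}$. The same argument without $q$ gives $m^Cd^{1-2r}$ for $T^{\bar\vartheta}$.

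It remains to bound the coefficients in $T^\pi=\alpha T^{\bar\vartheta}+\alpha'T^q$. We have $\alpha'\le\|\pi\|$ and $\|\bar\vartheta-u_1\|\le3\sigma\|\pi\|$, so $|\alpha|\le|\langle\pi,u_1\rangle|+3\sigma\|\pi\|^2$. Thus
$$\|\alpha'\|_4\le C,\qquad\|\alpha\|_4\le C(d^{-1/2}+\sigma).$$

If $\sigma\le d^{-1/2}$, take $T=T^\pi$. Otherwise take $T=\alpha'T^q$, and note that $|\widetilde{\mathbb E}[f\alpha T^{\bar\vartheta}]|\le m^C\sigma\|f\|_2$. In both cases $\|T\|_4\le m^C$ and $\kappa(T)\le m^Cd^{-r}$. Combining (4)–(6) finishes the proof. ∎

## B Analysis of Algorithms 1 and 2

Put $\theta_i=Uv_i$ and $\Theta=\frac1t\sum_i\theta_i\theta_i^\top$. The nonzero eigenvalues of $\Theta$ lie in $[1/(4r),4/r]$. Every average over all tasks uses $N\ge\max\{t,cmt\}$ independent packets.

**Rounding.** Each task rounds its summands to multiples of $h=(\sigma/(mt))^C$, and the resulting integers are added modulo $\lceil h^{-3}\rceil$. This costs $C\mathsf b$ bits per coordinate. By Markov's inequality, with probability $0.99$ no total overflows, and each average is recovered within $\sigma/N$ in Frobenius norm.

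**Lemma B.1.** *If $N\ge Cd^2$, then $\Delta(U_0,U)\le\delta_0=C\sqrt{d/N}$ with probability at least $0.98$.*

*Proof.* Let $\Xi=\widehat\Theta-\Theta$. Before rounding, its entries in any fixed orthonormal basis have mean zero and variance at most $C/N$. So, with the stated probability, $\|\Xi\|\le1/(8r)$ and $\|\Xi U\|_F\le C\sqrt{d/N}$.

The projector $\Pi=I-U_0U_0^\top$ commutes with $\widehat\Theta$, and $\|\Pi\widehat\Theta\|\le\|\Xi\|$ by Weyl's inequality. Therefore
$$\frac{\Delta(U_0,U)}{4r}\le\|\Pi\Theta U\|_F\le\|\Xi U\|_F+\|\Xi\|\,\Delta(U_0,U).$$
Rearranging proves the lemma. ∎

### B.1 Proof of Theorem 2

Take $C_0d\le L\le C_0d^r$, for a large integer constant $C_0$. The method then uses at most $CLd^r\mathsf b$ bits.

**The mean.** Append the noise coordinate to each covariate, and append $\sigma$ to $\theta$. The maximal minors of the resulting $(r+1)\times(d+1)$ Gaussian matrix are uncorrelated, each with variance $(r+1)!$. By the Cauchy–Binet formula and linearity, every $x\in\bigwedge^r\mathbb R^d$ satisfies
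$$\mathbb E\langle\psi,x\rangle^2=\|\theta\wedge x\|^2+\sigma^2\|x\|^2.\tag{7}$$

Let $H$ be the packet average of $\psi\psi^\top-\sigma^2I$, and let $\bar H=\mathbb EH$. Choose an eigenbasis $b_1,\dots,b_d$ of $\Theta$, with nonzero eigenvalues $\lambda_1,\dots,\lambda_r$. By (7), $\bar H$ is diagonal in the wedge basis $(b_J)_{|J|=r}$, with entries $\sum_{j\in[r]\setminus J}\lambda_j$. Thus $\bar H[U]=0$ and $\|\bar H\|\le4$.

Let $\mathcal T$ be the span of the $b_J$ with $|J\cap[r]|=r-1$. It has dimension $r(d-r)$ and is preserved by $\bar H$. On it, $\bar H\succeq I/(4r)$.

**The fluctuations.** By (7) and Fact C.3, for all unit vectors $x,x'$,
$$\mathbb E\langle x,(H-\bar H)x'\rangle^2\le C/N,\qquad\mathbb E\langle x,H[U]\rangle^2\le C\sigma^2/N .$$
Also, $\langle Ax,Ax'\rangle$ has mean $\langle x,x'\rangle$ and variance at most $2/L$.

Put $e=Y[U]$, and recall that $\|Y-AH\|\le\sigma/N$. By Markov's inequality and Fact C.1, with probability at least $0.9$ the conclusion of Lemma B.1 holds together with
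$$\|A\|\le C\sqrt D,\qquad\|H-\bar H\|\le CD/\sqrt N,\qquad\|A\tau\|\ge\|\tau\|/2\ \text{ for all }\tau\in\mathcal T,$$
$$\|e\|\le C\sigma\sqrt{D/N},\qquad\|P_{\mathcal T}A^\top e\|\le C\sigma\sqrt{d/N}\,\big(1+\sqrt{D/L}\big).$$

**The error.** On this event $U$ is feasible, and $\epsilon:=\Delta(\widehat U,U)\le2\delta_0$. Expand the wedge product of the principal vectors of $\widehat U$ relative to $U$. After a choice of sign,
$$[\widehat U]=[U]+\tau+\tau',\qquad\tau\in\mathcal T,\quad\|\tau\|=\epsilon,\quad\|\tau'\|\le C\epsilon^2 .$$
Write $b=Y(\tau+\tau')=A\bar H\tau+b'$. Since $N\ge Cd^{4r}$,
$$\|b'\|\le C\sqrt D\,\big(\epsilon^2+\epsilon D/\sqrt N\big)\le\frac{\epsilon}{16r\sqrt D}.$$
As $\|A\bar H\tau\|\ge\epsilon/(8r)$, we get $\|b\|\ge\epsilon/(16r)$. Optimality gives $\|e+b\|\le\|e\|$, so
$$\|b\|^2\le2|\langle e,b\rangle|\le8\epsilon\|P_{\mathcal T}A^\top e\|+\epsilon\|e\|/\sqrt D .$$
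It follows that $\epsilon\le C\sigma\sqrt{d/N}\,(1+\sqrt{D/L})$.

Choose the largest $L\le C_0d^r$ that the budget allows. Then $D/L\le C(1+d^{2r}\mathsf b/B)$. Together with $\epsilon\le2\delta_0$, this proves the theorem. ∎

### B.2 Proof of Theorem 3

**One refinement.** Let $\delta=\Delta(W,U)\le1/2$. Given $XW$, we have $X^\top\nu\sim\mathcal N(0,I-WW^\top)$. The variable $\nu^\top y=\langle X^\top\nu,\theta\rangle+\sigma\nu^\top\xi$ is centered Gaussian with variance at most $4\delta^2+\sigma^2$. Consequently
$$\mathbb EZ_W=\theta\theta^\top W,\qquad\mathbb E\|Z_W\|_F^2\le Cd,\qquad\mathbb E\|(I-UU^\top)Z_W\|_F^2\le Cd(\delta+\sigma)^2.$$

Let $\bar Z$ be an average over $n'$ independent packets, taken either equally from all tasks or from independent uniformly drawn tasks. Its mean $\Theta W$ has the column space of $U$, and least singular value at least $1/(5r)$.

Suppose $n'\ge Cd/\eta$. By Markov's inequality, with probability $1-\eta$ the least singular value of $\bar Z$ is at least $1/(10r)$, and the new error satisfies
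$$\delta^+\le10r\,\|(I-UU^\top)\bar Z\|_F\le C(\delta+\sigma)\sqrt{d/(\eta n')}.\tag{8}$$

**Round one.** Draw the $Kn$ task indices independently. They are distinct except with probability $(Kn)^2/t\le0.01$, so at that cost we may treat each draw as a fresh packet.

The learner replaces each rounded packet by a uniform point of its rounding cell. Every partial derivative of a packet's density has $L^1$ norm at most $C/\sigma$. Averaging over cells, one coordinate at a time, thus changes its law by at most $Cdh/\sigma$. Over all $Kn$ packets this is below $0.01$, so we may treat them as unrounded.

Lemma B.1 gives initial error at most $1/2$. With $\eta=1/(100K)$ and $n'=n$, inequality (8) gives $\delta^+\le(\delta+\sigma)/4$. After $K$ steps, the error is at most $4^{-K}/2+\sigma/3\le\sigma$. This round uses $C(d^2+Knd)\mathsf b\le Cd^2\mathsf b^3$ bits.

**Round two.** Apply (8) with $\delta\le\sigma$, $n'=N$ and $\eta=0.01$. Rounding adds at most $C\sigma/N$, so the final error is at most $C\sigma\sqrt{d/(mt)}$. This round uses $Cd\mathsf b$ bits. The failure probabilities sum to less than $0.1$. ∎

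## C Technical lemmas

**Fact C.1** [Ver10, Corollary 5.35]. For $k\ge n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$.

**Fact C.2** [HMT11, Proposition 10.4]. Let $Z$ be an $m\times k$ standard Gaussian matrix, with $m\ge2$ and $k\ge m+4$. For $x\ge1$,
$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt k}{k-m+1}\,x\Big)\le x^{-(k-m+1)}.$$
In particular, $\|(ZZ^\top/k)^{-1}\|$ has bounded $p$-th moment when $k\ge2m+4p$.

**Fact C.3** (Gaussian hypercontractivity). A polynomial $P$ of degree $n$ in independent standard Gaussians satisfies $\|P\|_4\le3^{n/2}\|P\|_2$.

**Fact C.4** (Spherical harmonics). For $k\ge3$, the linear forms and the mean-zero quadratic forms on the unit sphere of $\mathbb R^k$ are absolutely irreducible representations of $O(k)$. Their dimensions are $k$ and $(k+2)(k-1)/2$. A tensor product of such representations is irreducible for the product of the groups.
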